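# Designing networks with resiliency to k edge failures: lower bounds for cost-independent semidefinite formulations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the design of a single-commodity network that must carry its demand after any $k$ edge failures, with flows rerouted once the failures are known. Affine decision rules break down for this problem at $k=2$. We ask whether any compact convex reformulation can replace them, allowing every linear, second-order cone or semidefinite formulation whose constraints do not depend on the capacity costs. We prove two unconditional worst-case bounds on the complete undirected network with one supplier, one customer and $n\ge k^{C}$ nodes, where $C$ is an absolute constant. First, for every fixed $\alpha$ and all sufficiently large $k$, a formulation that is always within a factor $\alpha$ of the optimum has size $n^{\Omega(k)}$. Listing all scenarios takes size $n^{O(k)}$. Second, for every fixed exponent $p$, every function $f$ and all sufficiently large $n$, a formulation of size $f(k)n^{p}$ overpays by a factor $\Omega_p(k)$ for some costs. A classical linear program of linear size achieves the factor $k+1$. Both bounds also hold for capacity-independent relaxations of maximum flow interdiction.

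*Keywords:* Network design; Network resiliency; Two-stage robust optimization; Decision rules; Semidefinite extended formulations

## 1. Introduction

The capacities of a network are bought before anyone knows which of its edges will fail, whereas its flows can be rerouted afterwards. Protection against $k$ simultaneous failures is therefore a two-stage robust problem. It can be written as a linear program with one flow per scenario (Brightwell, Oriolo, & Shepherd, 2001), but a network with $m$ edges has on the order of $m^k$ scenarios.

The usual remedy is to restrict the recourse until the problem has a compact convex reformulation. Examples are affine decision rules (Ben-Tal, Goryashko, Guslitzer, & Nemirovski, 2004), polynomial rules certified by semidefinite programs (Bertsimas, Iancu, & Parrilo, 2011), and semidefinite approximations of copositive models (Xu & Burer, 2018). Protection schemes in traffic engineering follow the same plan (Wang et al., 2010; Liu, Kandula, Mahajan, Zhang, & Gelernter, 2014). For one supplier and one customer, the simplest such model diversifies the flow over $k+1$ routes (Kishimoto, 1996). It loses at most a factor $k+1$ (see Brightwell et al., 2001; Baffier, Suppakitpaisarn, Hiraishi, & Imai, 2016).

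Matthews, Gounaris, and Kevrekidis (2019) proved that affine rules are exact for one failure and, under mild assumptions, infeasible for two or more. They therefore turned to column and constraint generation (Zeng & Zhao, 2013), an approach developed further for their model by Subramanyam (2022). Their result leaves open whether the obstacle is the affine form of the rule or the attempt to reformulate the problem compactly.

Known negative results for the associated attacker's problem include integrality gaps for particular linear relaxations (Altner, Ergun, & Uhan, 2010) and a reduction from densest subgraph (Chestnut & Zenklusen, 2017). These do not bound the size of general semidefinite formulations. To our knowledge, no such bound was available for resilient design or for flow interdiction.

The contributions of this paper are as follows. They concern cost-independent formulations on large complete networks with two terminals.

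1. We prove that any constant approximation factor requires semidefinite formulations of size $n^{\Omega(k)}$ for large $k$. Scenario enumeration thus has the optimal order of exponent, even among approximate formulations.
2. We prove that formulations of size $f(k)n^p$ lose a factor $\Omega_p(k)$. Diversification thus has the optimal order of approximation among compact formulations.
3. We obtain the same bounds for capacity-independent semidefinite relaxations of the attacker's problem.

We use the factorization approach of Yannakakis (1991), in its semidefinite form (Gouveia, Parrilo, & Thomas, 2013) and its approximate form (Braun, Fiorini, Pokutta, & Steurer, 2015). Gajarský, Hliněný, and Tiwary (2018) ruled out exact linear formulations of size $f(k)n^{O(1)}$ for independent sets. The strategy of lifting a sum-of-squares lower bound to all semidefinite formulations is due to Lee, Raghavendra, and Steurer (2015). Kothari, Meka, and Raghavendra (2017) obtained strong bounds for linear programs using errors that decay with the degree. Exponential semidefinite bounds were recently proved for matchings (OpenAI, 2026) and for constraint satisfaction (Kothari & Lin, 2026).

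We claim no novelty for lifting with independent gadgets. The difficulty here is that a scenario contains only $k$ edges, however large the network is. We hide these edges along long routes. The resulting gadgets share their randomness, so we prove the required lifting statement from scratch.

Section 2 defines the problem and states the main theorem. Section 3 reduces the theorem to the construction of a small network, and Section 4 gives two such constructions. Section 5 treats the attacker's problem and other variants, and Section 6 concludes.

## 2. Problem definition

Let $G=(V,E)$ be an undirected graph with $n$ nodes and $m$ edges. Node $s$ supplies one unit and node $t$ demands it. A capacity vector $u$ is *resilient* if this unit can be routed after any $k$ or fewer edges fail. By the max-flow min-cut theorem, the resilient vectors form the polyhedron

$$\mathcal R=\{u\in\mathbb R_+^E:\ u(\delta(S)\setminus F)\ge1\ \text{ whenever } s\in S\subseteq V\setminus\{t\},\ |F|\le k\}.$$

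Given costs $c\ge0$, the design problem is to minimize $c^\top u$ over $\mathcal R$. This is the two-stage model of Matthews et al. (2019) with two terminals, no pre-installed capacity and no flow costs. Their uncertainty set also forbids isolating a terminal, a restriction that is inactive on the complete graph $K_n$ when $n>k+1$.

### 2.1. Formulations and their limitations

A *semidefinite description of size $r$* of a set has the form

$$\{u:\ \text{there is } y \text{ with } \mathcal A(u,y)\succeq0,\ \mathcal B(u,y)=0\},$$

where $\mathcal A,\mathcal B$ are affine and $\mathcal A$ takes values in the symmetric $r\times r$ matrices. Linear programs with $r$ inequalities and second-order cone programs of total cone dimension $r$ are special cases.

A *formulation* is such a description of a set $\mathcal P\subseteq\mathcal R$. It has *ratio* $\alpha$ if

$$\inf_{u\in\mathcal P}c^\top u\le\alpha\min_{u\in\mathcal R}c^\top u\qquad\text{for all }c\ge0 .$$

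The constraints may depend arbitrarily on $G,s,t,k$ and need not be efficiently computable. They may not depend on $c$. The definition covers every cost-independent class of decision rules whose robust counterpart is a linear or semidefinite program.

We first recall the two known benchmarks.

**Proposition 1.** *There is a linear formulation of size $O(m^{k+1})$ and ratio $1$, and one of size $O(m)$ and ratio $k+1$.*

**Proof.** For the first, introduce one flow per scenario. For the second, require an $s$–$t$ flow $g$ of value $k+1$ with $|g_e|\le\min\{u_e,1\}$. Failures remove at most $k$ units of this flow from any cut, so $u$ is resilient.

Conversely, let $u$ be resilient and consider the capacities $\min\{(k+1)u_e,1\}$. A cut with $k+1$ edges of capacity one has capacity at least $k+1$. In any other cut, let these edges fail. The remaining edges have total $u$-capacity at least one, so this cut also has capacity at least $k+1$. Hence $(k+1)u$ is feasible. □

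**Theorem 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $k\ge2$, $\alpha\ge1$ and $n\ge k^{C_0}$, and suppose that*

$$\Lambda:=\max\{k/\alpha^{36},\ (k/\alpha)^{1/13}\}\ge C_0 .$$

*Then every formulation of ratio $\alpha$ on $K_n$ has size at least $n^{c_0\Lambda}$.*

**Corollary 1.** *On $K_n$ the following hold.*

1. *For fixed $\alpha$, sufficiently large $k$ and $n\ge k^{C_0}$, the least size of a formulation of ratio $\alpha$ is $n^{\Theta(k)}$.*
2. *For fixed $p\ge1$, any function $f$, and $n$ sufficiently large in terms of $k$ and $f$, every formulation of size at most $f(k)n^p$ has ratio $\Omega_p(k)$.*

**Proof.** The first statement combines Theorem 1 with Proposition 1. For the second, if $k/\alpha\ge\max\{C_0,(p+1)/c_0\}^{13}$, then the size is at least $n^{p+1}$. This exceeds $f(k)n^p$ for large $n$. □

### 2.2. Slack matrices

The *psd rank* of a nonnegative matrix $M$ is the least $r$ such that $M(a,b)=\operatorname{Tr}(P(a)Q(b))$ for positive semidefinite (psd) $r\times r$ matrices $P(a),Q(b)$.

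An *$\alpha$-slack matrix* has finitely many rows, indexed by resilient vectors $u$, and columns indexed by pairs $(S,F)$ as in the definition of $\mathcal R$. Its entries are $\alpha\,u(\delta(S)\setminus F)-1$.

The following facts are standard (Gouveia et al., 2013; Briët, Dadush, & Pokutta, 2015).

**Lemma 1.**

(a) *Suppose $K$ has a description of size $r$, the points $v_a$ lie in $K$, and the affine functions $g_b$ are nonnegative on $K$. Then the matrix $(g_b(v_a))$ has psd rank at most $r+1$.*

(b) *A matrix $M$ of psd rank $r$ has a factorization with $\operatorname{Tr}Q(b)\le r$ and $\operatorname{Tr}P(a)\le\max M$.*

(c) *If a formulation has size $r$ and ratio $\alpha$, every $\alpha$-slack matrix has psd rank at most $r+m+1$.*

**Proof.** (a) Restrict the description to the smallest face of the psd cone that contains its feasible matrices. It is then strictly feasible. By conic duality, $g_b$ equals $\operatorname{Tr}(Q_b\mathcal A)$ plus a nonnegative constant on the feasible set, for some $Q_b\succeq0$.

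(b) Restrict to the span of the ranges of the $Q(b)$. Let $\bar Q$ maximize the determinant over their convex hull, and change basis so that $\bar Q=I$. First-order optimality gives $\operatorname{Tr}Q(b)\le r$. Moreover, $\operatorname{Tr}P(a)=\operatorname{Tr}(P(a)\bar Q)\le\max M$.

(c) The set $K=\mathcal P+\mathbb R_+^E$ has a description of size $r+m$. By separation, its closure contains $\alpha\mathcal R$. Hence $\alpha u+\varepsilon\mathbf 1\in K$ for all $u\in\mathcal R$ and $\varepsilon>0$. Apply (a) and let $\varepsilon\to0$, using (b) to extract a convergent sequence of factorizations. □

## 3. From a small network to a lower bound

### 3.1. Seeds and pseudo-attacks

Consider a loopless multigraph $H$ on $\{s,t\}\cup U$, with $|U|\le k+1$ and at most $3(k+1)$ edges, together with weights $w\in[0,1]^U$. For $X\subseteq U$, let $e(X)$ be the number of edges leaving $\{s\}\cup X$. We call $(H,w)$ a *seed* if

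$$e(X)\le k\quad\Longrightarrow\quad w(X)\ge1. \tag{1}$$

Think of the edges of $H$ as having unit capacity, and of $w_v$ as the capacity of a link from $v$ to $t$ that cannot fail. Then (1) says that this network is resilient.

Each edge of $H$ gives two opposite arcs. An *attack* is a pair $\omega=(X,\varphi)$, where $\varphi$ maps some of the arcs leaving $\{s\}\cup X$ injectively into $[k]=\{1,\dots,k\}$. Define

$$x_v=\mathbf 1[v\in X],\qquad y_{ij}=\mathbf 1[\varphi(i)=j],\qquad z_{ij}=x_{\mathrm{tail}(i)}-\sum_{j'\le j}y_{ij'},$$

with $x_s=1$ and $x_t=0$. These functions take values in $\{0,1\}$, and $y_{ij}z_{ij}=0$. The *degree* of a function on attacks is the least degree of a polynomial in $x,y$ that represents it.

The quantity $e(X)-|\varphi|$ counts the cut edges that the attack leaves intact. If it is zero, then $w(X)\ge1$. We will construct functionals that violate this implication.

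A *pseudo-attack of degree $d\ge1$* is a linear functional $\tilde{\mathbb E}$ on functions of degree at most $2d$ such that

$$\tilde{\mathbb E}1=1,\qquad \tilde{\mathbb E}f^2\ge0\ \text{ if }\deg f\le d,\qquad \tilde{\mathbb E}[e(X)-|\varphi|]=0 .$$

Its *value* is $\tilde{\mathbb E}\,w(X)$.

**Proposition 2.** *There is an absolute constant $C$ such that the following holds for $k\ge2$, $n\ge k^C$ and $1\le\alpha\le k$. If some seed has a pseudo-attack of degree $d$ and value at most $1/(2\alpha)$, then $K_n$ has an $\alpha$-slack matrix of psd rank at least $n^{d/100-1}$.*

The rest of this section proves Proposition 2. We begin by extending $\tilde{\mathbb E}$ to all functions on attacks.

Every nonzero monomial in $x,y$ reduces, without increase of degree, to a monomial $y_Ix_B$. Here $I$ is a partial injection that occurs in an attack, and $B\subseteq U$ avoids the endpoints of its arcs. These monomials correspond bijectively to attacks: take $\varphi=I$, and let $X$ consist of $B$ and the tails in $U$ of the arcs of $I$. Their evaluation matrix is unitriangular when ordered lexicographically by $(|I|,|B|)$, so they form a basis.

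Set $\tilde{\mathbb E}$ to zero on basis elements of degree above $2d$. Monomials of degree at most $d$ are idempotent, so their values lie in $[0,1]$. Cauchy–Schwarz then gives

$$|\tilde{\mathbb E}\,g|\le1\quad\text{for every monomial $g$ in }x,y. \tag{2}$$

### 3.2. Designs and failure scenarios

Choose a prime $q$ with $n^{1/5}\le q\le2n^{1/5}$. Since $C$ is large, each of the finitely many positive powers of $q$ used below dominates the fixed polynomials in $k$ that occur. There are at most $N:=26k^2$ variables $x,y,z$.

A *point* is an element of $\mathbb F_q^4$. A *line* is a set $\{p+\tau(1,\sigma,\sigma^2,\sigma^3):\tau\in\mathbb F_q\}$. There are $q^4$ lines, each point lies on $q$ of them, and each point is collinear with at most $q^2$ points, itself included. We order the points of a line by their first coordinate.

For any function $f$ on points,

$$\mathbb E_{L}\,\big|\mathbb E_{p\in L}f(p)-\mathbb E f\big|^2\le\lambda^2\,\mathbb E|f|^2,\qquad \lambda=\sqrt{3/q}, \tag{3}$$

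where $L$ is a uniform line. Indeed, the walk from a point to a random point on a random line through it is diagonal in the Fourier basis. Its eigenvalue at $\xi\ne0$ is the fraction of $\sigma$ with $\xi\cdot(1,\sigma,\sigma^2,\sigma^3)=0$, which is at most $3/q$.

Besides $s$ and $t$, we use the following nodes of $K_n$:

- a node $(v,L)$ for each $v\in U$ and each line $L$;
- two nodes $(j,p,-)$ and $(j,p,+)$ for each *stage* $j\in[k]$ and each point $p$;
- $q$ *relay* nodes.

Their number is $O(kq^4)$, so they fit in $K_n$.

A *relay link* of weight $w$ from a node adds capacity $w/(q-k)$ along each of the $q$ two-edge paths from that node through a relay to $t$. It can carry $w$ after any $k$ failures. Capacities contributed by different parts of the construction are always added.

**Rows.** A row index $a$ consists of a line $a_v$ for each $v\in U$ and a line $a_{ij}$ for each arc $i$ and stage $j$. Put $\hat v=(v,a_v)$, $\hat s=s$ and $\hat t=t$.

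*Segment* $(i,j)$ visits $(j,p,-)$ and then $(j,p,+)$ for each point $p$ of $a_{ij}$ in order. The *route* of arc $i$ starts at the image of its tail and traverses segments $(i,1),\dots,(i,k)$. For every edge of $H$, a *junction* edge joins the last nodes of its two routes, unless they coincide.

The design $u^a$ puts unit capacity on all route and junction edges, and has a relay link of weight $w_v$ from each $\hat v$. If two lines of the same stage intersect, we add one relay link of weight one from $s$.

Every $u^a$ is resilient. This is clear if the extra link is present. Otherwise the routes and junctions form a subdivision of $H$, and $k$ failures destroy at most $k$ subdivided edges. By (1), each cut of the seed retains a unit edge or relay links of total weight at least one.

**Columns.** A column index $b$ consists of points $b_v$, $b_{ij}$ and $b_j$. The scenario $F^b$ contains the $k$ edges joining $(j,b_j,-)$ to $(j,b_j,+)$. The set $S^b$ consists of:

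- $s$, and all $(v,L)$ with $b_v\in L$;
- both nodes $(j,p,\pm)$ whenever $p$ is collinear with some $b_{ij}$;
- each $(j,b_j,-)$, and both nodes $(j,p,\pm)$ whenever $p$ is collinear with $b_j$ and precedes it.

Our slack matrix is $M(a,b)=\alpha\,u^a(\delta(S^b)\setminus F^b)-1$. Its entries are at most $q^2$.

**Planting an attack.** For an attack $\omega$, define a distribution on $(a,b)$ as follows. Choose all lines independently and uniformly. *Attach* $b_v$ to $a_v$ if $x_v=1$, attach $b_{ij}$ to $a_{ij}$ if $z_{ij}=1$, and attach $b_j$ to $a_{ij}$ if $y_{ij}=1$. Given the lines, choose the points independently: each attached point uniformly on its line, and each other point uniformly in $\mathbb F_q^4$. Write $\mathbb E_\omega$ for the expectation, and set $\Phi(\omega)=\mathbb E_\omega M(a,b)$.

**Lemma 2.** $\tilde{\mathbb E}\,\Phi\le-1/4$.

**Proof.** At most one point is attached to any line. Hence $b$ is uniform for every $\omega$. Given $b$, the lines are independent, and each is uniform subject to containing its attached point, if there is one. Call the identity of this point, or its absence, the *status* of the line.

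Give the route nodes the following *intended* sides. The node $\hat v$ is inside when $x_v=1$. Segment $(i,j)$ is entirely inside if $z_{ij}=1$. If $y_{ij}=1$, it is inside up to $(j,b_j,-)$ and outside afterwards. Otherwise it is entirely outside.

A segment therefore starts inside exactly when $z_{ij}+y_{ij}=1$. This sum equals $z_{i,j-1}$, or $x_{\mathrm{tail}(i)}$ for $j=1$, so consecutive pieces of a route agree. The only intended cut edges of the routes and junctions that have not failed are junctions, and there are $e(X)-|\varphi|$ of them.

A node of segment $(i,j)$ can be on the wrong side of $S^b$ only if its point is collinear with a stage-$j$ point of $b$ that is not attached to $a_{ij}$. Those points are uniform and independent of $a_{ij}$, so the probability is $O(k/q^2)$. The node $\hat v$ is on the wrong side with probability at most $q^{-3}$.

Fix one of the $O(k^2q)$ edge positions on the routes and junctions. The probability that this edge lies in $\delta(S^b)\setminus F^b$ differs from its intended value by $O(k/q^2)$. This difference depends only on the statuses of at most two lines. A line has at most three statuses, and the indicator of each is a signed sum of at most $k+2$ monomials in $x,y$. By (2), the differences contribute $O(k^5/q)$ in total under $\tilde{\mathbb E}$.

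The expected contribution of the relay links is

$$\frac q{q-k}\Big(\sum_v w_v\big(x_v+(1-x_v)q^{-3}\big)+\pi\Big),$$

where $\pi=O(k^3/q^2)$ is the probability that the extra link is present and does not depend on $\omega$. Using $\tilde{\mathbb E}[e(X)-|\varphi|]=0$, we obtain

$$\tilde{\mathbb E}\,\Phi\le\alpha\,\tilde{\mathbb E}\,w(X)-1+O(k^6/q)\le-1/4 .\qquad\square$$

### 3.3. Averaging a psd factorization

We now show that small psd rank forces $\Phi$ to be close to a sum of squares of low degree. In this subsection $\|\cdot\|$ is the Frobenius norm, and $Y\oplus0$ denotes $Y$ padded with zero blocks.

**Lemma 3.** *Let $Y_0,\dots,Y_h$ be psd matrices of equal order, and let $0<\kappa\le1$. There is a psd block matrix $Z=(Z_{ii'})_{i,i'=0}^h$ with*

$$Z_{00}=Y_0,\qquad Z_{00}+\kappa(Z_{0i}+Z_{i0})+\kappa^2Z_{ii}=Y_i\quad(i\ge1),$$

$$\|Z-Y_0\oplus0\|\le3\kappa^{-2}\sum_i\|Y_i-Y_0\|.$$

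**Proof.** Put $A=Y_0^{1/2}$ and $B_i=Y_i^{1/2}-A$. Let $Z$ be the Gram matrix of the block row $[A,B_1/\kappa,\dots,B_h/\kappa]$. The identities are immediate.

For the norm bound we use standard estimates for matrix square roots. Fix $i$, and write $B=B_i$, $T=Y_i^{1/2}+A$ and $\Delta_i=Y_i-Y_0$. Then $TB+BT=2\Delta_i$ and $T\pm B\succeq0$. Since $\operatorname{Tr}(TBTB)\ge0$,

$$4\|\Delta_i\|^2=2\|TB\|^2+2\operatorname{Tr}(TBTB)\ge2\|TB\|^2 .$$

In an eigenbasis of $B$, with eigenvalues $\beta_l$, we have $|(\Delta_i)_{ll}|=T_{ll}|\beta_l|\ge\beta_l^2$. Thus $\|B^2\|\le\|\Delta_i\|$. It follows that

$$\|AB_i\|=\tfrac12\|TB-B^2\|\le\tfrac{1+\sqrt2}2\|\Delta_i\|,\qquad \|B_iB_{i'}\|^2=\operatorname{Tr}(B_i^2B_{i'}^2)\le\|\Delta_i\|\,\|\Delta_{i'}\| .$$

Summing the squared norms of the blocks proves the claim. □

Set $\kappa=q^{-1/10}$. Associate the variable $x_v$ with the point $b_v$, the variable $z_{ij}$ with $b_{ij}$, and all the variables $y_{ij}$ with $b_j$. A *word* $g$ is a formal product containing at most one variable for each point, and $|g|$ is its length. For a block matrix $Z$ indexed by words, define

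$$Z[\omega]=\sum_{g,g'}\kappa^{|g|+|g'|}g(\omega)g'(\omega)Z_{gg'} .$$

**Lemma 4.** *Let the matrices $Q(b)$ be psd with $\|Q(b)\|\le r$. There are psd block matrices $Z(a)$, indexed by words, such that $\mathbb E_a\|Z(a)\|^2\le4r^2$ and*

$$\mathbb E_\omega[Q(b)\mid a]=Z(a)[\omega]\qquad\text{for all }a\text{ and }\omega .$$

**Proof.** We eliminate the points in turn, starting from $Y=Q$. At each step, $Y$ is a psd block matrix that depends only on the remaining points and on the lines to which eliminated points may be attached. We maintain that $Y[\omega]$ is the average of $Q$ over the eliminated points, drawn as prescribed by $\omega$.

Write $\|Y\|_2=(\mathbb E\|Y\|^2)^{1/2}$. Unless stated otherwise, the arguments in this expectation are independent and uniform.

*A simple step.* Suppose a point can be attached only to a line $L$, and $Y$ does not depend on $L$. Let $Y_0$ and $Y_1$ be the averages of $Y$ as this point ranges over $\mathbb F_q^4$ and over $L$. Apply Lemma 3 for each value of the other arguments. Multiply the words in block row and column $1$ by the variable of the point.

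The invariant is preserved. Applying (3) entrywise shows that the new matrix $Z$ satisfies

$$\|Z-Y_0\oplus0\|_2\le\theta\|Y\|_2,\qquad\theta:=3\kappa^{-2}\lambda . \tag{4}$$

The bound holds for any distribution of the other arguments, provided the point and $L$ are uniform and independent of each other and of those arguments. We eliminate all the $b_v$ by simple steps.

*A stage.* The points $b_{ij}$ and $b_j$ use the same lines, so they cannot all be eliminated by simple steps. Let $Y^*$ be the matrix at the start of stage $j$. It does not depend on any $a_{ij}$. Let $\bar Y$ be its average over all the $b_{ij}$, padded with zeros.

We make one *run* for each $h$, where $h$ is an arc or $0$. In run $h$, norms are computed with $b_j$ uniform on $a_{hj}$, or on $\mathbb F_q^4$ when $h=0$. This does not change $\|Y^*\|_2$.

Each run eliminates the $b_{ij}$ in the same order. For $i\ne h$ it uses a simple step, and (4) applies. For $i=h$ it sets $Y_1=Y_0$, which produces exactly $Y_0\oplus0$. The invariant then holds for every attack with $z_{hj}=0$, and for all attacks when $h=0$. Since averaging is a contraction, the outcome of the run is within

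$$((1+\theta)^N-1)\|Y^*\|_2\le2N\theta\|Y^*\|_2$$

of $\bar Y$, in the norm of that run.

Let $Y_h$ be the outcome of run $h$ averaged over $b_j$, with the distribution used in that run. Jensen's inequality, together with (3) applied to $\bar Y$, gives

$$\|Y_h-Y_0\|_2\le(4N\theta+\lambda)\|Y^*\|_2,\qquad\|Y_0\|_2\le(1+2N\theta)\|Y^*\|_2 .$$

Apply Lemma 3 to the matrices $Y_h$, labelling block row and column $h\ne0$ by $y_{hj}$. The invariant holds for all attacks, because $y_{hj}=1$ implies $z_{hj}=0$.

The stage multiplies the norm by at most $1+O(N^2\kappa^{-4}\lambda)=1+O(N^2q^{-1/10})$. Over all the $b_v$ and all $k$ stages, the norm at most doubles. □

### 3.4. Proof of Proposition 2

Let $M$ have psd rank $r$, and choose a factorization as in Lemma 1(b). By Lemma 4,

$$\Phi=\sum_{g,g'}\kappa^{|g|+|g'|}\,\Gamma_{gg'}\,g\,g',\qquad\Gamma_{gg'}=\mathbb E_a\operatorname{Tr}\big(P(a)Z_{gg'}(a)\big).$$

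The matrix $\Gamma$ is psd, and its entries are at most $2rq^2$ in absolute value.

Each $z_{ij}$ has degree at most one. The terms with $|g|,|g'|\le d$ therefore form a sum of squares of functions of degree at most $d$, on which $\tilde{\mathbb E}$ is nonnegative.

For the other terms, (2) gives $|\tilde{\mathbb E}[gg']|\le(k+1)^{|g|+|g'|}$. There are at most $N^l$ words of length $l$, and $N(k+1)\kappa\le q^{-1/20}\le1/2$. Summing the geometric series and using Lemma 2, we get

$$-\tfrac14\ge\tilde{\mathbb E}\,\Phi\ge-16\,r\,q^{2-(d+1)/20}.$$

For $d>100$, this and $q\ge n^{1/5}$ give $r\ge n^{d/100-1}$. For $d\le100$, it suffices that $M\ne0$, which follows from Lemma 2. □

## 4. Two seeds

### 4.1. A gap linear in the number of failures

The first seed has $k+1$ edges arranged in large bundles. An attacker cannot afford all of them, but giving up one bundle saves far more than the one failure that is missing. The pseudo-attack gives up bundles only rarely and uses the saving to pay for the other case. This imbalance is familiar from minimum knapsack gaps (Kurpisz, Leppänen, & Mastrolilli, 2017). Here positivity must also hold for the variables that assign individual failures to edges.

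**Proposition 3.** *There is an absolute constant $C_1$ such that, for $d\ge1$ and $k\ge C_1d^{13}$, some seed has a pseudo-attack of degree $d$ and value at most $C_1d^{13}/k$.*

**Proof.** Put $D=16d^2$, $U=[D]$ and $\mu=\lfloor(k+1)/D\rfloor$. Join every $v\in U$ to $s$ by $\mu$ parallel edges, and set $w_v=1$. Add $k+1-D\mu$ edges from $s$ to $t$. Then $e(X)=k+1-\mu|X|$, so (1) holds.

Let $\mathcal C$ be the set of $k+1$ arcs with tail $s$, and let $\mathcal C_X$ contain those whose head is not in $X$. These are exactly the arcs leaving $\{s\}\cup X$.

Write $(k)_j=k(k-1)\cdots(k-j+1)$. For fixed $X$, define a functional on functions of $\varphi$ by $L_X(y_I)=1/(k)_{|I|}$, for partial injections $I$ from $\mathcal C_X$ to $[k]$. Put

$$\tilde{\mathbb E}f=\frac1{1+8\varepsilon D}\Big(L_\varnothing f(\varnothing,\cdot)+8\varepsilon\sum_{X\ne\varnothing}\binom D{|X|}^{-1}L_Xf(X,\cdot)\Big), \tag{5}$$

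where $\varepsilon=O(d^9/k)$ is specified below. Since $L_X(\sum_jy_{ij})=1$ for $i\in\mathcal C_X$, we have $\tilde{\mathbb E}[e(X)-|\varphi|]=0$. Also $\tilde{\mathbb E}1=1$, and the value is at most $8\varepsilon D^2=O(d^{13}/k)$. It remains to prove $\tilde{\mathbb E}f^2\ge0$ when $\deg f\le d$.

*Step 1: a normal form.* All tuples in this step have distinct entries. For an $\ell$-tuple $A$ of arcs and a function $h$ of $\ell$-tuples $J$ from $[k]$, put

$$h[A]=\sum_Jh(J)\prod_{p=1}^{\ell} y_{A_pJ_p}.$$

If $A,A'$ lie in $\mathcal C_X$ and have length at most $d$, then

$$L_X(h[A]\,h'[A'])=\mathbb E\,h(\psi(A))\,h'(\psi(A')), \tag{6}$$

where $\psi$ is a uniform injection of $A\cup A'$ into $[k]$.

Call $h$ *harmonic* if its sum over any one coordinate is zero whenever the other coordinates are fixed. The harmonic functions form the orthogonal complement of the span of functions that omit a coordinate. By induction, every $h$ is a sum of harmonic functions of subtuples. Substituting this decomposition does not change (6).

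Multiply each monomial of $f$ by $1-x_{\mathrm{head}(i)}$ for every arc $i$ that it contains. This leaves $f$ unchanged. After decomposing, we may compute $L_Xf(X,\cdot)^2$ from an expression

$$\sum_{\ell\le d}\ \sum_{|A|=\ell}f^X_A[A].$$

Each $f_A^X$ is harmonic, vanishes unless $A$ lies in $\mathcal C_X$, and has values that are polynomials of degree at most $d$ in $x$. By symmetrizing, we may assume that $f_A^X(J)$ is unchanged when $A$ and $J$ are reordered in the same way.

Let $h$ be harmonic and $i\in A\setminus A'$. Averaging (6) over $\psi(i)$ replaces $h(\psi(A))$ by

$$-\frac1{k-|A\cup A'|+1}\sum_{i'\in A'\setminus A}h(\psi(A^{i\to i'})),$$

where $A^{i\to i'}$ has $i'$ in place of $i$. Repeat this for all arcs of $A\setminus A'$. If $|A|>|A'|$, the sum eventually becomes empty, so terms of different lengths are orthogonal. If both lengths are $\ell$ and $|A\setminus A'|=j$, we obtain a sum over bijections from $A\setminus A'$ to $A'\setminus A$, with coefficient $(-1)^j/(k-\ell)_j$.

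Accordingly, define a matrix $K_\ell$ on $\ell$-tuples of arcs. Set $K_\ell(A,A')=0$ if $A_p=A'_{p'}$ for some $p\ne p'$. Otherwise set $K_\ell(A,A')=(-1)^j/(k-\ell)_j$, where $j$ is the number of positions at which $A$ and $A'$ differ. Let $f_{\ell,J}^X\in(\mathbb R^{\mathcal C})^{\otimes\ell}$ be the vector $A\mapsto f_A^X(J)$, extended by zero. Then

$$L_Xf(X,\cdot)^2=\sum_{\ell\le d}\ell!\ \mathbb E_J\langle f^X_{\ell,J},K_\ell f^X_{\ell,J}\rangle, \tag{7}$$

where $J$ is a uniform $\ell$-tuple.

*Step 2: comparison with a fixed norm.* Let $\Pi$ be the orthogonal projection of $\mathbb R^{\mathcal C}$ onto the constant vectors. Put $W=I-\Pi$ and $W_\eta=W+\eta\Pi$, with $\eta=1/(2Dd)$. Lemma A1 in the appendix gives

$$|\langle g,K_\ell g\rangle-\langle g,W^{\otimes\ell}g\rangle|\le\varepsilon\langle g,W_\eta^{\otimes\ell}g\rangle \tag{8}$$

for $g$ supported on tuples with distinct entries. Here $\varepsilon=C_2d^3/(\eta^2k)=O(d^9/k)$, which is at most $1/10$ if $C_1$ is large.

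Let $\mathcal N(X)\ge0$ be the right side of (7) with $W_\eta^{\otimes\ell}$ in place of $K_\ell$. Since $W\succeq0$, (8) gives

$$L_\varnothing f(\varnothing,\cdot)^2\ge-\varepsilon\,\mathcal N(\varnothing).$$

If $X\ne\varnothing$, then $|\mathcal C_X|\le(1-\frac1{2D})|\mathcal C|$. As quadratic forms on vectors supported in $\mathcal C_X$, we thus have $W\succeq I/(2D)$ and $W_\eta\preceq(1+1/d)W$. Taking tensor powers and using (8),

$$L_Xf(X,\cdot)^2\ge\big((1+1/d)^{-d}-\varepsilon\big)\mathcal N(X)\ge\tfrac14\mathcal N(X).$$

*Step 3: extrapolation to the empty set.* We use the symmetrization argument of Nisan and Szegedy (1994). The function $\mathcal N$ has degree at most $2d$ in $x$. Its average over sets of size $j$ is therefore a univariate polynomial $p(j)$ of degree at most $2d$.

Let $p^*=\max_{[0,D]}|p|$. Markov's inequality for polynomials gives $|p'|\le8d^2p^*/D=p^*/2$ on $[0,D]$. Every point of this interval is within distance one of $\{1,\dots,D\}$. Hence

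$$p(0)\le p^*\le2\sum_{j=1}^Dp(j).$$

The expression in parentheses in (5), applied to $f^2$, is thus at least $-\varepsilon p(0)+2\varepsilon\sum_{j=1}^Dp(j)\ge0$. □

### 4.2. A degree linear in the number of failures

The second seed encodes random linear equations. Their sum-of-squares lower bound is due to Grigoriev (2001) and Schoenebeck (2008), and was extended to larger alphabets by Tulsiani (2009). Bhaskara, Charikar, Guruswami, Vijayaraghavan, and Zhou (2012) used a similar graph of local assignments for densest subgraph. We include the arguments that we need.

**Proposition 4.** *There is an absolute constant $C_3$ such that, for every integer $\beta\ge1$ and $k\ge C_3\beta^{36}$, some seed has a pseudo-attack of degree at least $k/(C_3\beta^{36})$ and value $1/\beta$.*

**Proof.** Put

$$h=400\beta^3,\qquad\Delta=4h^2,\qquad\nu=\Big\lfloor\frac{k+1}{3h^2\Delta}\Big\rfloor,\qquad R=\frac{\nu}{(344\Delta)^4}.$$

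Choose $\Delta\nu$ equations $\xi_{i_1}+\xi_{i_2}+\xi_{i_3}=\rho$ in $\nu$ variables over $\mathbb Z_h$. All indices and right-hand sides are independent and uniform.

A *literal* is a variable together with a value. A *clause* is an equation together with one of the $h^2$ triples of values that have the required sum, so it specifies three literals. For a set $T$ of literals, let $\mathrm{cl}(T)$ count the clauses whose literals all lie in $T$.

*Step 1: two properties of the equations.* With positive probability, both of the following hold.

(i) In any $j\le R$ equations, at least $j/2$ variables occur exactly once.

(ii) $\mathrm{cl}(T)\le\Delta|T|/2$ whenever $|T|\le\beta\nu$.

If (i) fails, then at least $5j/4$ of the $3j$ indices repeat an earlier one. The union bound for sets of size $j$ is

$$(\mathrm e\Delta\nu/j)^j\,8^j\,(3j/\nu)^{5j/4}\le\big(86\Delta(j/\nu)^{1/4}\big)^j\le4^{-j}.$$

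For (ii), fix $T$ with $|T|=j=\tau\nu$ and $0<\tau\le\beta$. Each equation contributes between $0$ and $h^2$ clauses, with mean $\tau^3/h$. The Chernoff bound gives failure probability at most $(2\mathrm e\tau^2/h)^{2j}$. There are at most $(\mathrm eh/\tau)^j$ such sets, and the product of these bounds is $(4\mathrm e^3\tau^3/h)^j\le4^{-j}$.

Each property therefore fails with probability at most $1/3$. Fix equations that satisfy both.

*Step 2: the seed.* Let $U$ consist of the literals and the clauses. Literals have weight $1/(\beta\nu)$ and clauses have weight zero. Add the following edges:

- for each clause $v$, an edge $vt$, and edges $sv_l$ and $v_lv$ for each of its literals $v_1,v_2,v_3$;
- $\Delta$ parallel edges from each literal to $t$;
- $k+1-3h^2\Delta\nu$ edges from $s$ to $t$.

This graph meets the size limits for a seed. The number of cut edges among the seven edges of clause $v$ is

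$$3-2x_v+2x_v\sum_{l=1}^3(1-x_{v_l}).$$

If $T$ is the set of literals in $X$, it follows that $e(X)\ge k+1-2\,\mathrm{cl}(T)+\Delta|T|$. By (ii), $e(X)\le k$ forces $|T|>\beta\nu$. This proves (1).

*Step 3: attacks from assignments.* For $\xi\in\mathbb Z_h^\nu$, let $X(\xi)$ contain the literals and clauses that agree with $\xi$. Then $w(X(\xi))=1/\beta$.

Divide the edges into groups, and reserve disjoint sets of labels from $[k]$ for them. The clause edges of each equation receive $3h^2-2$ labels. The edges from the literals of each variable to $t$ receive $\Delta$ labels. Each edge $st$ receives one label. The total is $k+1-\Delta\nu\le k$.

In each group, assign labels to the cut edges in a fixed order for as long as labels remain. This defines $\varphi(\xi)$. An equation has $3h^2-2$ cut edges if it is satisfied, and $3h^2$ otherwise. Hence $e(X)-|\varphi|$ is twice the number of violated equations. Moreover, every variable $x_v$ or $y_{ij}$ depends on at most three coordinates of $\xi$.

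*Step 4: the functional.* Let $\chi_\gamma(\xi)=\exp(2\pi\mathrm i\,\gamma\cdot\xi/h)$. Call $\gamma$ *derivable* if a linear combination of at most $R/2$ equations reads $\gamma\cdot\xi=\rho$. In that case set $\tilde{\mathbb E}\chi_\gamma=\exp(2\pi\mathrm i\rho/h)$. Otherwise set $\tilde{\mathbb E}\chi_\gamma=0$.

By (i), a combination with $j\le R$ nonzero multipliers has at least $j/2$ nonzero coefficients. Derivations are therefore unique, and the functional is well defined. It is real on real functions. It gives value one to the constant $1$ and to the indicator of each equation.

Let $d=\lfloor R/48\rfloor$, and consider vectors with at most $3d$ nonzero entries. A derivable difference of two such vectors uses at most $12d$ equations. Two such derivations can be added within the limit $R/2$. Thus "$\gamma-\gamma'$ is derivable" is an equivalence relation, and the phases multiply along it. The matrix $(\tilde{\mathbb E}\chi_{\gamma-\gamma'})$ is consequently block diagonal, with psd blocks of rank one.

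A function of degree at most $d$ on attacks becomes, as a function of $\xi$, a combination of these characters. Composing with $\xi\mapsto(X(\xi),\varphi(\xi))$ therefore gives a pseudo-attack of value $1/\beta$ and degree $d=\Omega(k/\beta^{36})$. □

### 4.3. Proof of Theorem 1

The assumption $\Lambda\ge C_0$ implies $\alpha\le k$. If $\Lambda=(k/\alpha)^{1/13}$, apply Proposition 3 with $d=\lfloor(k/(2C_1\alpha))^{1/13}\rfloor$. Otherwise apply Proposition 4 with $\beta=\lceil2\alpha\rceil$.

For $C_0$ large, either case gives a pseudo-attack of value at most $1/(2\alpha)$ and degree $d=\Omega(\Lambda)$, with $d\ge1000$. By Proposition 2 and Lemma 1(c), every formulation of ratio $\alpha$ has size at least

$$n^{d/100-1}-n^2\ge n^{d/200}.\qquad\square$$

## 5. Application to the attacker's problem and other variants

Given capacities $u$, the attacker seeks the $k$ failures that leave the smallest maximum flow (Wood, 1993). Its optimal value is

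$$\mathrm{val}(u)=\min_{S,F}u(\delta(S)\setminus F).$$

A *relaxation* of this problem is a set $K$ with a semidefinite description, independent of $u$, that contains the incidence vectors of all sets $\delta(S)\setminus F$. It has *gap* $\alpha$ if $\inf_{v\in K}u^\top v\ge\mathrm{val}(u)/\alpha$ for all $u\ge0$.

**Theorem 2.** *Under the assumptions of Theorem 1, every relaxation of gap $\alpha$ on $K_n$ has size at least $n^{c_0\Lambda}$.*

**Proof.** For resilient $u$, the function $v\mapsto\alpha u^\top v-1$ is nonnegative on $K$. By Lemma 1(a), every $\alpha$-slack matrix has psd rank at most the size of $K$ plus one. Section 4.3 now applies unchanged. □

**Existing networks.** Suppose a formulation is smaller than the bound in Theorem 1. Since it does not have ratio $\alpha$, there is a resilient $u$ such that no point of $\mathcal P$ is dominated by $\alpha u$. A network with capacities $\alpha u$ can carry $\alpha$ times the demand in every scenario. Yet the formulation is infeasible when restricted to these capacities. False infeasibility, which Matthews et al. (2019) found for affine rules, thus occurs on some network for every formulation of this size.

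**Flow costs.** Theorem 1 also holds when the objective includes the worst-case cost of the flow, for any fixed nonnegative flow costs. For a resilient design this cost is at most the sum of the unit flow costs. Multiplying $c$ by a factor that tends to infinity shows that the projection of the formulation onto $u$ has the same ratio in our sense.

**Dependence on the costs.** The assumption that the constraints are independent of $c$ cannot be dropped. For each $c$, a basic optimal dual solution of the cut formulation uses at most $m$ scenarios. A master problem containing these scenarios already has the correct optimal value. Column and constraint generation selects scenarios after seeing the costs, so Theorem 1 does not apply to it.

## 6. Conclusions

On large complete networks, the two classical formulations of resilient design are optimal in order among all cost-independent semidefinite formulations. A constant approximation factor requires an exponent linear in $k$, as in scenario enumeration. A fixed exponent forces a loss linear in $k$, as in diversification. No decision rule with a cost-independent linear or semidefinite counterpart avoids these worst-case bounds.

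Our constants are large, so the results give no numerical information for small values such as $k=2$. We have not optimized the exponents $36$ and $13$, and the exact trade-off between size and ratio for intermediate $\alpha$ remains open. The results also leave room for compact formulations on restricted classes of networks.

## Appendix A. The estimate for $K_\ell$

We use the notation of Section 4.1. Norms in this appendix are operator norms.

**Lemma A1.** *There is an absolute constant $C_2$ with the following property. Suppose $d\ge1$, $0<\eta\le1$ and $\varepsilon:=C_2d^3/(\eta^2k)\le1/10$. Then (8) holds for every $\ell\le d$ and every $g$ supported on tuples with distinct entries.*

**Proof.** The case $\ell=0$ is trivial. By taking $C_2$ large, we may assume that $d^3/(\eta^2k)$ is below any required absolute constant.

Put $\nu=k-\ell$. Define a linear functional $\mathcal M$ on polynomials in $\zeta$ of degree at most $\ell$ by $\mathcal M(\zeta^j)=1/(\nu)_j$. Write $\zeta=(1+\vartheta)/\nu$ and $m_j=\mathcal M(\vartheta^j)$.

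The identity $(\nu-j)\mathcal M(\zeta^{j+1})=\mathcal M(\zeta^j)$ gives $\mathcal M(\vartheta f)=\mathcal M(\zeta^2\,df/d\zeta)$ for $\deg f<\ell$. Hence

$$m_0=1,\qquad m_1=0,\qquad(\nu-2j)\,m_{j+1}=j\,(m_{j-1}+2m_j)\quad(1\le j<\ell).$$

Since $\nu-2j\ge k/2$, induction yields $0\le m_j\le\rho^j$, where $\rho=2\sqrt{d/k}\le1/2$.

For tuples with distinct entries,

$$K_\ell(A,A')=\mathcal M\Big[\prod_p\big((1+\zeta)\mathbf 1[A_p=A'_p]-\zeta\big)\Big]\prod_{p\ne p'}\big(1-\mathbf 1[A_p=A'_{p'}]\big).$$

Expand the last product over sets $\Sigma$ of ordered pairs $(p,p')$. Only sets with distinct first entries and distinct second entries can contribute. Let $\sigma\le2|\Sigma|$ be the number of positions that occur in $\Sigma$. If the equalities prescribed by $\Sigma$ hold, then $A_p\ne A'_p$ at each of these positions. Thus $K_\ell$ is the restriction to tuples with distinct entries of

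$$\sum_\Sigma(-1)^{|\Sigma|+\sigma}\,\mathcal M\big[\zeta^\sigma E_\Sigma\otimes B^{\otimes(\ell-\sigma)}\big],\qquad B=(1+\zeta)I-\zeta(k+1)\Pi .$$

Here $E_\Sigma$ acts on the $\sigma$ positions of $\Sigma$ and has entries $\prod_{(p,p')\in\Sigma}\mathbf 1[A_p=A'_{p'}]$. After permuting rows and columns, it is a tensor product of $|\Sigma|$ identity matrices and $\sigma-|\Sigma|$ all-ones matrices. Its norm is therefore $(k+1)^{\sigma-|\Sigma|}$.

Next write $B=W+B_0+\vartheta B_1$, where

$$B_0=\frac{I-(\ell+1)\Pi}\nu,\qquad B_1=\frac{I-(k+1)\Pi}\nu,\qquad\|B_0\|\le\frac{2d}k,\qquad\|B_1\|\le2 .$$

Multiply on both sides by $(W_\eta^{-1/2})^{\otimes\ell}$. This leaves each factor $W$ unchanged, and multiplies the other norms by at most $1/\eta$ per position. Put $\beta_0=2d/(\eta k)$ and $\beta_1=2\rho/\eta$, so that $\ell(\beta_0+\beta_1)\le1$.

In the term $\Sigma=\varnothing$, all contributions linear in $\vartheta$ vanish because $m_1=0$. Its distance from $W^{\otimes\ell}$ is therefore at most

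$$(1+\beta_0+\beta_1)^\ell-1-\ell\beta_1\le\ell\beta_0+\ell^2(\beta_0+\beta_1)^2=O\Big(\frac{d^3}{\eta^2k}\Big).$$

A term with $|\Sigma|=j\ge1$ has norm at most

$$\Big(\frac{(1+\rho)(k+1)}{\nu\eta}\Big)^{\sigma}(k+1)^{-j}(1+\beta_0+\beta_1)^\ell\le3\Big(\frac4{\eta^2k}\Big)^j .$$

There are at most $d^{2j}$ such terms, so all terms with $\Sigma\ne\varnothing$ contribute $O(d^2/(\eta^2k))$. Adding the two bounds proves (8). □
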